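# An exact remainder law and an efficient product-limit estimator of the conditional survival function when cure status is partially known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel product-limit estimators when some censored individuals are known to be cured. Safari, López-de-Ullibarri and Jácome stated an almost sure representation for such an estimator with remainder $O\{(\log n/nh)^{3/4}\}$, the classical rate for Beran's estimator. We prove that, with $d$ covariates, the remainder has exact order $\log(1/h^d)/(nh^d)$. We find its almost sure limiting constant, uniformly in the bandwidth, in terms of a weighted Hardy operator. The result covers their estimator, Beran's estimator and a third one proposed here. It also corrects the centring: under their hypotheses, their estimator converges to a limit above the survival function. The proposed estimator is consistent and efficient when the probability of identifying a cure does not depend on the censoring time. When that probability is an unknown function of time, bounded away from one, Beran's estimator is already efficient.

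## 1 Introduction

In many survival studies, part of the population never experiences the event of interest. The mixture cure model of Boag (1949) treats these individuals as having an infinite lifetime. Xu and Peng (2014) and López-Cheda et al. (2017) built nonparametric methods for this model from the conditional product-limit estimator of Beran (1981).

Sometimes a censored individual is known to be cured. Karakatsoulis (2024) distinguishes three mechanisms: a fixed threshold (Laska and Meisner, 1992), a random identification time (Betensky and Schoenfeld, 2001), and a diagnostic test (Wu et al., 2014). Safari, López-de-Ullibarri and Jácome (2024), cited below as SLJ, modified Beran's estimator by keeping the known cured individuals in the risk set. Their main result represents the estimation error as a sum of independent terms plus a uniform remainder of order $(\log n/nh)^{3/4}$.

The exponent $3/4$ is standard for conditional product-limit estimators. See González-Manteiga and Cadarso-Suárez (1994), Iglesias-Pérez and González-Manteiga (1999), Du and Akritas (2002) and Escobar-Bach and Van Keilegom (2019). Without covariates, the remainder is known to be smaller (Major and Rejtő, 1988; Stute, 1994), and Giné and Guillou (1999) proved a law of the iterated logarithm for it. Recently, Bladt and Henningsen (2026) adapted Stute's method to a local Nelson–Aalen estimator on increasing intervals. Their bound holds in probability at a fixed design point and is at best of order $\{h^2+n^{-1/2}+(nh)^{-1}\}\log n$. We know of no exact law for the remainder in the conditional setting.

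This paper proves such a law, with exponent $1$ in place of $3/4$. It holds in any dimension, uniformly in the bandwidth, and without differentiability assumptions. We also show that the estimator of SLJ is inconsistent under their hypotheses, and we determine the variance reduction that cure information can provide.

The use of degenerate U-statistics comes from Stute (1994) and Giné and Guillou (1999). The blocking and Poissonization arguments follow the laws of the logarithm of Einmahl and Mason (2000), Mason (2004) and Varron and Van Keilegom (2011).

Section 2 presents the estimators and the results. Section 3 treats data-driven bandwidths, Section 4 gives an example, and Section 5 discusses limitations. Assumptions and proofs are in the Appendix.

## 2 Mixture cure model when cure status is partially known

### 2.1 Model notation

The covariate $X\in\mathbb R^d$ has density $m$. Given $X=x$, the lifetime $Y\in(0,\infty]$ and the censoring time $C\in(0,\infty)$ are independent, with distribution functions $F(t\mid x)$ and $G(t\mid x)$ continuous on $[0,\infty)$. Write $S=1-F$ and $\Lambda=-\log S$. The cure indicator is $\nu=\mathbf 1(Y=\infty)$, and the cure probability is positive.

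The data are $n$ independent copies of $(X,T,\delta,\xi\nu)$, where $T=\min(Y,C)$, $\delta=\mathbf 1(Y\le C)$, and $\xi=1$ when the cure status is known. Put
$$\varpi(t,x)=P(\xi=1\mid \nu=1,C=t,X=x).$$
We consider two models.

- In $\mathcal M_0$, the function $\varpi$ is arbitrary. This is the model of SLJ.
- In $\mathcal M_1$, $\varpi(t,x)$ is an unknown function of $x$ alone. This describes a diagnostic procedure whose success does not depend on the length of follow-up.

### 2.2 Proposed estimator

For a law $P$ of a triple $Z=(T,\delta,D)$, with binary $\delta,D$ and $\delta D=0$, define
$$\kappa_P=P(D=1),\qquad H_P^k(t)=P(T\le t,\delta=k,D=0),\qquad J_P(t)=P(T\ge t,D=0),$$
$$\Lambda_P(t)=\int_0^t\frac{dH^1_P}{J_P},\qquad U_P(t)=(1-\kappa_P)\prod_{s\le t}\{1-d\Lambda_P(s)\},\qquad S_P=\kappa_P+U_P .$$
Let $P_x$ be the law of $Z$ given $X=x$, and write $Pf=\int f\,dP$. For a kernel $K$, put $K_i=K\{(x-X_i)/h\}$ and $B_{hi}(x)=K_i/\sum_jK_j$. Let $\widehat P$ give mass $B_{hi}(x)$ to $Z_i$.

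Three codings of the data give three estimators $S_{\widehat P}$.

**Coding I:** $Z=(T,\delta,\xi\nu)$. With $\widehat\kappa=\sum_iB_{hi}(x)\xi_i\nu_i$, this gives the proposed estimator
$$\widehat S_h^{*}(t\mid x)=\widehat\kappa+(1-\widehat\kappa)\prod_{i:T_i\le t}\left\{1-\frac{\delta_iB_{hi}(x)}{\sum_jB_{hj}(x)\mathbf 1(T_j\ge T_i,\ \xi_j\nu_j=0)}\right\},\tag{1}$$
where $0/0=0$. It is a kernel version of the stratified Kaplan–Meier estimator of Malani (1995) and Murray and Tsiatis (1996), with the known cured individuals forming one stratum.

**Coding II:** $Z=(T,\delta,0)$. This gives Beran's estimator.

**Coding III:** $Z=(T^c,\delta,0)$, where $T^c=\infty$ if $\xi\nu=1$ and $T^c=T$ otherwise. This gives the estimator of SLJ.

Let $H(t\mid x)=P(T\le t\mid X=x)$ and $H^{11}(t\mid x)=P(T\le t,\xi\nu=1\mid X=x)$.

**Proposition 1.** *Suppose that $G(t\mid x)<1$ and $J_{P_x}(t)>0$. Then $S_{P_x}(t)=S(t\mid x)$ for coding I in $\mathcal M_1$ and for coding II in $\mathcal M_0$. For coding III in $\mathcal M_0$,*
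$$S_{P_x}(t)=S(t\mid x)\exp\left\{\int_0^t\frac{H^{11}(u\mid x)}{1-H(u\mid x)+H^{11}(u\mid x)}\,d\Lambda(u\mid x)\right\}.\tag{2}$$

Assumption 7 of SLJ requires the subdensities of the observed events and of the known cures to be positive on their time interval $[a,b]$. Hence (2) exceeds $S(t\mid x)$ for every $t\in(a,b)$. Their estimator converges to (2), by the results below. Their Theorems 1–3, which are centred at the true $\Lambda$ and $F$, therefore fail as stated. The error is in their equations (A2)–(A3), which treat $Y$ as independent of the event $\{C<t,\xi\nu=1\}$.

One can instead allow $C=\infty$ and postulate that the known cured individuals are exactly those with $Y=C=\infty$. We recall this variant from the same authors' work on the cure probability and the latency (Safari et al., 2022, 2023). In it $T^c=\min(Y,C)$ and their estimator is consistent. Theorems 1–3 below concern only the law of $(X,Z)$, so they apply to that variant too.

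### 2.3 Asymptotic results

The results of this subsection hold for each of the three codings. Define the smoothed law $P_{h,x}$ by $P_{h,x}f=E\{K_1f(Z_1)\}/EK_1$. For a law $Q$ and $k=0,1$, put
$$\alpha_Q^k(t)=\int_0^t\frac{dH_Q^k}{J_Q^2},\qquad \zeta_Q^k(Z,t)=(1-D)\left\{\frac{\mathbf 1(T\le t,\delta=k)}{J_Q(T)}-\alpha_Q^k(t\wedge T)\right\},$$
$$\psi_Q(Z,t)=\{1-S_Q(t)\}\frac{D-\kappa_Q}{1-\kappa_Q}-U_Q(t)\zeta_Q^1(Z,t).$$
Let $c_K=\int K^2$. With all quantities on the right evaluated at $P_x$, set
$$\sigma^2(t,x)=\frac{\kappa\{1-S(t)\}^2}{1-\kappa}+U(t)^2\alpha^1(t),$$
$$\mathcal H(t,x)^2=\sup\left\{\int_0^t\Big(\int_0^sf\,d\alpha^0\Big)^2d\alpha^1(s):\ \int_0^tf^2d\alpha^0\le1\right\}.$$
Thus $\mathcal H(t,x)$ is the norm of a weighted Hardy operator.

The bandwidth ranges over $\mathcal B_n=[h_n',h_n'']$, where, for some $\gamma>0$,
$$n(h_n')^d/\log n\to\infty,\qquad h_n''\le n^{-\gamma}\ \text{ for large }n.\tag{3}$$
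We allow $h_n'=h_n''$, so every sequence admitted in Theorems 1 and 2 of SLJ is covered. Write
$$N=nh^d,\qquad L=\log(1/h^d),\qquad r=(L/N)^{1/2}.$$

**Theorem 1.** *Suppose that Assumptions 1–3 and (3) hold, and let $Q=P_{h,x}$. Almost surely, uniformly in $t\in[0,b]$, $x\in I$ and $h\in\mathcal B_n$,*
$$\Lambda_{\widehat P}(t)-\Lambda_Q(t)=\sum_{i=1}^nB_{hi}(x)\zeta_Q^1(Z_i,t)+O(r^2).$$

The next theorem is the main result.

**Theorem 2.** *Under the same conditions, define $R_{n,h}$ by*
$$S_{\widehat P}(t)-S_Q(t)=\sum_{i=1}^nB_{hi}(x)\psi_Q(Z_i,t)+R_{n,h}(t,x).$$
*Then, almost surely,*
$$\sup_{h\in\mathcal B_n}\left|\frac{nh^d}{\log(1/h^d)}\sup_{a\le t\le b,\ x\in I}|R_{n,h}(t,x)|-\mathcal C\right|\longrightarrow0,\tag{4}$$
*where*
$$\mathcal C=c_K\sup_{a\le t\le b,\ x\in I}\frac{U_{P_x}(t)\,\mathcal H(t,x)}{m(x)}<\infty .$$
*Moreover, $\mathcal C>0$ if and only if $\int_0^bH^0_{P_x}\,dH^1_{P_x}>0$ for some $x\in I$.*

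The last condition says that a censored observation with $D=0$ can precede an event before time $b$. Whenever this is possible, neither the power of $nh^d$ nor the logarithm in (4) can be improved.

**Corollary 1.** *Under the same conditions, almost surely and uniformly in $h\in\mathcal B_n$,*
$$r^{-1}\sup_{a\le t\le b,\ x\in I}|S_{\widehat P}(t)-S_Q(t)|\longrightarrow\sup_{a\le t\le b,\ x\in I}\{2c_K\sigma^2(t,x)/m(x)\}^{1/2}.$$
*Also $S_Q-S_{P_x}\to0$ uniformly.*

First-order laws of this kind were obtained for other censored-data estimators by Maillot and Viallon (2007). The difference $S_Q-S_{P_x}$ is a deterministic smoothing bias, which has the usual expansion.

**Proposition 2.** *Under Assumptions 1–4, $S_{P_{h,x}}(t)-S_{P_x}(t)=O(h^2)$ uniformly on $[0,b]\times I$. At each point it equals $h^2\mu(t,x)+o(h^2)$, where*
$$\mu(t,x)=\frac1{2m(x)}\int u^\top\nabla^2\Phi(x)\,u\,K(u)\,du,\qquad \Phi(y)=m(y)P_y\psi_{P_x}(\cdot,t).$$

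SLJ use the influence function at $P_x$ and the weights $K_i/\{Nm(x)\}$. The improved rate also holds in that form, if the subdensities are smooth in $x$.

**Corollary 2.** *Suppose that Assumptions 1–5 hold, $\log n/(nh^d)\to0$ and $nh^{d+4}=O(\log n)$. Almost surely, uniformly on $[0,b]\times I$,*
$$S_{\widehat P}(t)-S_{P_x}(t)=\frac1{nh^dm(x)}\sum_{i=1}^nK_i\,\psi_{P_x}(Z_i,t)+O\Big(\frac{\log n}{nh^d}\Big).$$

Asymptotic normality needs no logarithmic condition on the bandwidth.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, $h\to0$ and $N\to\infty$. For fixed $(t,x)\in[0,b]\times I$, we have $R_{n,h}(t,x)=O_P(1/N)$ and*
$$N^{1/2}\{S_{\widehat P}(t)-S_{P_{h,x}}(t)\}\to\mathcal N\{0,\ c_K\sigma^2(t,x)/m(x)\}\quad\text{in distribution}.$$
*If Assumption 4 holds and $N^{1/2}h^2\to\ell<\infty$, centring at $S_{P_x}(t)$ changes the limiting mean to $\ell\mu(t,x)$.*

### 2.4 Effect of ignoring the cure status

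Write $\sigma^2_{\rm I}$ and $\sigma^2_{\rm II}$ for $\sigma^2(t,x)$ in codings I and II, and let $\kappa(x)=P(\xi\nu=1\mid X=x)$.

**Proposition 3.** *In $\mathcal M_1$, suppose that $J_{P_x}(t)>0$ in coding I. Then $\sigma^2_{\rm I}=\mathcal V\{\kappa(x)\}$ and $\sigma^2_{\rm II}=\mathcal V(0)$, where*
$$\mathcal V(k)=S(t\mid x)F(t\mid x)+\int_0^t\left\{\frac{S(t\mid x)-k}{S(u\mid x)-k}\right\}^2\frac{G(u\mid x)}{1-G(u\mid x)}\,dF(u\mid x).$$
*Hence $\sigma^2_{\rm I}\le\sigma^2_{\rm II}$. The inequality is strict exactly when $\kappa(x)>0$ and $\int_0^tG(u\mid x)\,dF(u\mid x)>0$.*

We now show that this gain is optimal for the given kernel and bandwidth. Fix $(t,x)\in[0,b]\times I$ with $F(t\mid x)>0$, and let $h\to0$ and $N\to\infty$. The target is the local average
$$\vartheta_n=\int K(u)S(t\mid x-hu)\,du .$$

A *local alternative* in a model keeps $m$ fixed and replaces the law $P_y$ of $(T,\delta,\xi\nu)$ given $X=y$ by $P_{y,s}$, with
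$$s=\tau N^{-1/2}K\{(x-y)/h\},\qquad\tau\in\mathbb R.$$
Here $P_{y,s}$ belongs to the model for small $|s|$, and $dP_{y,s}/dP_y=1+sg_y+O(s^2)$ uniformly, with $g_y$ uniformly bounded.

An estimator $\widehat\vartheta_n$ is *regular* if, for some constants $c_n$, the variable $N^{1/2}(\widehat\vartheta_n-\vartheta_n-c_n)$ has the same limit law under all local alternatives. The target $\vartheta_n$ is evaluated under the alternative. The constants $c_n$ do not depend on the alternative and allow for smoothing bias.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, for coding I in (i) and for coding II in (ii).*

*(i) In $\mathcal M_1$, the limit law of every regular estimator is a convolution with $\mathcal N\{0,c_K\sigma_{\rm I}^2/m(x)\}$. The estimator (1) is regular and has this normal limit.*

*(ii) In $\mathcal M_0$, suppose that $\sup\varpi<1$ on $[0,t]\times I_\varepsilon$. The limit law of every regular estimator is a convolution with $\mathcal N\{0,c_K\sigma_{\rm II}^2/m(x)\}$. Beran's estimator is regular and has this normal limit.*

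Thus, when identification is incomplete, a first-order gain over Beran's estimator requires a restriction on how cures are identified.

## 3 Bandwidth selection

The uniformity in (4) covers data-driven bandwidths. Let $\widehat h_x\in\mathcal B_n$ depend on the sample and on $x$ in any way. An example is a bootstrap selector like that of SLJ, restricted to a grid in $\mathcal B_n$. Theorem 2 gives
$$\limsup_{n\to\infty}\ \sup_{a\le t\le b,\ x\in I}\frac{n\widehat h_x^d}{\log(1/\widehat h_x^d)}\,|R_{n,\widehat h_x}(t,x)|\le\mathcal C\quad\text{almost surely}.$$
If the selected bandwidth does not depend on $x$, the limit exists and equals $\mathcal C$.

## 4 An example

Let $X$ be standard normal and independent of the other variables. Let the cure probability be $1/2$, let $C$ and the uncured lifetimes be standard exponential, and let $\varpi=1$. With $v=e^{-t}$, the survival function is $(1+v)/2$, while the limit (2) of the estimator of SLJ is $\{(1+v^2)/2\}^{1/2}$. Proposition 3 gives
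$$\sigma^2_{\rm I}=\frac{1-v}2,\qquad \sigma^2_{\rm II}=\frac{(1+v)^2}2\left\{\log\frac{1+v}{2v}-\frac{1-v}{2(1+v)}\right\}.$$
At $t=\log10$, the true survival probability is $0.55$ and the limit (2) is about $0.71$. The variance factors are $0.45$ for (1) and about $0.78$ for Beran's estimator.

In coding I, $\alpha^0(t)=\alpha^1(t)=e^{2t}-1$ and $U(t)=e^{-t}/2$. The integration operator on $L^2[0,\ell]$ has norm $2\ell/\pi$. Hence the constant in (4) is
$$\mathcal C=\frac{2c_K\sinh b}{\pi\min_Im}.$$

## 5 Discussion

The proof of Theorem 2 shows that the remainder is, to leading order, the integral of the censoring fluctuation against the failure fluctuation. This explains the Hardy operator in the constant.

The estimator (1) relies on $\mathcal M_1$, which excludes identification through a fixed threshold. Beran's estimator remains consistent throughout $\mathcal M_0$. If identification itself ends follow-up, as with hospital discharge, conditional independence of $Y$ and $C$ may fail, and a competing-risks formulation is more suitable.

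Our results are asymptotic and require a risk probability bounded away from zero on $[0,b]$. We have not studied finite-sample performance, or models between $\mathcal M_1$ and $\mathcal M_0$.

## Appendix

**Assumption 1.** $I\subset\mathbb R^d$ is a compact rectangle with nonempty interior. The density $m$ is continuous and positive on a compact neighbourhood $I_\varepsilon$ of $I$.

**Assumption 2.** Let $0\le a\le b<\infty$. The functions $\kappa_{P_x}$ and $H^k_{P_x}(t)$, $k=0,1$, are continuous on $[0,b]\times I_\varepsilon$. Also $H^k_{P_x}(0)=0$ and $J_{P_x}(b)\ge\theta>0$ on $I_\varepsilon$.

**Assumption 3.** $K$ is a bounded density vanishing outside $[-1,1]^d$. Its oscillation $\omega(u,\eta)=\sup_{|v-u|_\infty<\eta}|K(v)-K(u)|$ satisfies $\int\omega(u,\eta)\,du\le c\eta$ for $0<\eta\le1$.

**Assumption 4.** $K$ is symmetric. The functions $m$, $\kappa_{P_x}$ and $H^k_{P_x}(t)$ have first and second derivatives in $x$, continuous on $[0,b]\times I_\varepsilon$.

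**Assumption 5.** The functions $H^k_{P_x}$ have densities in $t$ with bounded first and second $x$-derivatives on $[0,b]\times I_\varepsilon$.

Assumption 3 holds for Lipschitz kernels and for products of kernels of bounded variation. For coding III, Assumptions 1–3 follow from those of SLJ. Assumption 5 is used only in Corollary 2.

**Proof of Proposition 1.** Suppress $x$. In every coding, $dH^1_{P_x}=(1-G)\,dF=(1-H)\,d\Lambda$. The risk function is $1-H$ in coding II and $1-H+H^{11}$ in coding III. This gives the claims for those codings.

In $\mathcal M_1$, the pair $(Y,\xi\nu)$ is independent of $C$ given $X$. Coding I therefore has $J=(S-\kappa)(1-G)$. Thus $d\Lambda_{P_x}=dF/(S-\kappa)$ and $U_{P_x}=S-\kappa$. ∎

### A deterministic identity

The letter $c$ denotes a constant that may change from line to line, and $\|\cdot\|$ is the supremum norm on $[0,b]$. For two laws put
$$\|P-Q\|=|\kappa_P-\kappa_Q|+\sum_k\|H^k_P-H^k_Q\|.$$
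Define $\|P-Q\|_V$ in the same way, using total variation on $[0,b]$.

Call $Q$ *admissible* if the $H_Q^k$ are continuous on $[0,b]$ and vanish at $0$, and $J_Q(b)\ge\theta$. For small $h$, the law $P_{h,x}$ is a mixture of the laws $P_y$ with $|y-x|_\infty\le h$. It is therefore admissible, and $\sup_{x\in I}\|P_{h,x}-P_x\|\to0$.

For admissible laws, $J_Q^{-2}$ is monotone and bounded. Integration by parts shows that $\alpha^k_Q$, $\zeta^k_Q$, $U_Q$, $S_Q$ and $\psi_Q$ are Lipschitz in $Q$ for $\|\cdot\|$, uniformly in their arguments. The variation of $\zeta_Q^k(z,\cdot)$ is at most $\theta^{-1}+\theta^{-2}$.

Under $Q$, the processes $\zeta_Q^0$ and $\zeta_Q^1$ are integrals of $1/J_Q$ against compensated counting processes with no common jumps. They are therefore centred, and for bounded deterministic $f,g$,
$$Q\Big(\int f\,d\zeta_Q^k\int g\,d\zeta_Q^l\Big)=\mathbf 1(k=l)\int fg\,d\alpha_Q^k.\tag{A1}$$
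They are uncorrelated with $D$, because $D\zeta_Q^k=0$. In particular, $Q\psi_Q=0$ and $P_x\psi_{P_x}^2=\sigma^2$.

Given an admissible $Q$ and a law $P$ with $H_P^k(0)=0$, define
$$A^k(t)=P\zeta_Q^k(\cdot,t),\qquad e=\frac{\kappa_P-\kappa_Q}{1-\kappa_Q},\qquad w=1-\frac{J_P}{J_Q},\qquad q(t)=\int_0^tA^0_-\,dA^1 .$$
The subscript minus denotes a left limit. The $A^k$ have uniformly bounded variation, and
$$dA^k=\frac{dH_P^k}{J_Q}-J_P\,d\alpha^k_Q=\frac{d(H_P^k-H_Q^k)}{J_Q}-(J_P-J_Q)\,d\alpha_Q^k.\tag{A2}$$

**Lemma 1.** *We have $w=e+A^0_-+A^1_-$. If $\|w\|\le1/2$, then*
$$d(\Lambda_P-\Lambda_Q)=\frac{dA^1}{1-w},\qquad S_P-S_Q-P\psi_Q=U_Q\rho,\tag{A3}$$
*where $\rho=U_P/U_Q-1+e+A^1$ satisfies*
$$\|\rho+q\|\le c\sup_{t\le b}\Big|\int_0^t\varphi\,dA^1\Big|,\qquad\varphi=\frac{q_--A^0_-w}{1-w}.\tag{A4}$$
*In particular, $\|\rho\|\le c(\|q\|+\|A^0\|\,\|w\|)\le c\|P-Q\|_V^2$.*

*Proof.* We have $w(0)=e$. By (A2), the right-continuous version of $w$ has differential $dA^0+dA^1$. Also $dA^1=(J_P/J_Q)\,d(\Lambda_P-\Lambda_Q)$, which is the first identity in (A3). The second follows from $P\psi_Q=(1-S_Q)e-U_QA^1$ and the definition of $\rho$.

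Since $\Lambda_Q$ is continuous,
$$d(U_P/U_Q)=-(U_P/U_Q)_-\,\frac{dA^1}{1-w}.$$
Moreover, $(U_P/U_Q)_-=1-w+A^0_-+\rho_-$ and $\rho(0)=0$. Hence $d\rho=-(A^0_-+\rho_-)\,dA^1/(1-w)$, and
$$d(\rho+q)=-\frac{(\rho+q)_-}{1-w}\,dA^1+\varphi\,dA^1 .$$
Gronwall's inequality for the finite measure $2|dA^1|$ gives (A4). The last bounds follow from (A4) and (A2). ∎

### Uniform stochastic bounds

From here through the proof of Corollary 1, take $(P,Q)=(\widehat P,P_{h,x})$. Bounds hold almost surely for all large $n$, uniformly in $(x,h)\in I\times\mathcal B_n$. By (3), $L\asymp\log n$, $r\to0$ and $1/N=o(r^2)$. We also have
$$E\{K_if(Z_i)\}=(EK_1)\,Qf,\qquad EK_1=h^d\{m(x)+o(1)\}.\tag{A5}$$

We use three inequalities. In the first two, the $W_i$ are i.i.d. and bounded by a fixed constant.

**(a)** If $nEW_1^2\le\beta^2N$, Bernstein's inequality gives $|\sum_i(W_i-EW_i)|\le c(\beta+r)Nr$.

**(b)** If $W_i\ge0$ and $nEW_1=O(1/n)$, Chernoff's inequality gives $\sum_iW_i\le c$.

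**(c)** Let $f$ be a bounded symmetric kernel of i.i.d. variables $O_i$, with $Ef(o,O_1)=0$ for every $o$. There is a universal $c_0$ such that, for $u\ge1$, with probability at least $1-c_0\exp(-u)$,
$$\Big|\sum_{i\ne j}f(O_i,O_j)\Big|\le c_0\Big\{n\|f\|_2\,u+n^{1/2}\sup_o\|f(o,\cdot)\|_2\,u^{3/2}+\|f\|_\infty u^2\Big\}.$$
This is the inequality of Giné, Latała and Zinn (2000), in the undecoupled form of Houdré and Reynaud-Bouret (2003), with the operator norm bounded by the $L^2$ norm.

The failure probabilities can be made smaller than any fixed power of $1/n$, by increasing $c$ or taking $u$ a large multiple of $\log n$. By the Borel–Cantelli lemma, we may apply these bounds to polynomially many statistics at once.

**Lemma 2.** *We have $\sum_iK_i=nEK_1+O(Nr)$. There is a product grid $\mathcal G_n\subset I\times\mathcal B_n$, with a deterministic time grid at each of its points, all of polynomial size, such that:*

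1. *moving $(x,h)$ to a nearest grid point changes $e$ by $O(1/N)$ and changes $A^k$ by $O(1/N)$ in variation;*
2. *at grid points, the variation of $A^k$ between consecutive grid times is $O(1/N)$.*

*Proof.* Suppose that $|x-x'|_\infty\le\eta h'$ and $|h-h'|\le\eta h'$, with $\eta\le1/5$. Assumption 3 gives
$$|K_i(x,h)-K_i(x',h')|\le\Omega_i:=\omega\{(x'-X_i)/h',5\eta\},\qquad E\Omega_i\le c\eta h'^d.\tag{A6}$$

Take $\mathcal G_n$ with mesh $n^{-3}$. Since $h\ge1/n$, (A6) applies with $\eta=n^{-2}$, and (b) gives $\sum_i\Omega_i\le c$ at all grid points. Together with (a), this proves the first assertion. It also shows that moving to a nearest grid point changes $\widehat P$ by $O(1/N)$ and $Q$ by $O(n^{-2})$ in total variation. Property 1 follows from (A2).

At each grid point, cut $[0,b]$ into at most $n^2$ intervals of $(H^0_Q+H^1_Q)$-mass at most $n^{-2}$. By (A5) and (b), each has $(H^0_{\widehat P}+H^1_{\widehat P})$-mass $O(1/N)$. Property 2 follows from (A2). ∎

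Fix $\epsilon\in(0,1)$. By Assumption 2, there is a partition $0=t_0<\dots<t_M=b$, containing $a$, on whose cells all $\alpha^k_{P_x}$ and $\alpha^k_{P_{h,x}}$ increase by at most $\epsilon^2$. Write $\Delta_i$ for the increment over $(t_{i-1},t_i]$, and let $j(t)=\max\{j:t_j\le t\}$. Put
$$\Gamma(t)=\{(u,s):0<u<s\le t\},\qquad\Gamma_j=\bigcup_{l<i\le j}(t_{l-1},t_l]\times(t_{i-1},t_i],$$
$$q_j=\sum_{l<i\le j}\Delta_lA^0\,\Delta_iA^1 .$$
Then $\Gamma_{j(t)}\subset\Gamma(t)$. In the difference of these sets, either $u$ and $s$ share a cell or $s>t_{j(t)}$. Thus
$$(\alpha^0\otimes\alpha^1)\{\Gamma(t)\setminus\Gamma_{j(t)}\}\le c\epsilon^2.\tag{A7}$$

**Lemma 3.** *With $c$ independent of $\epsilon$, and for all $t\in[0,b]$,*
$$|e|+\|A^k\|\le cr,\qquad\|q\|\le cr^2,$$
$$|A^k(t)-A^k(t_{j(t)})|\le c\epsilon r,\qquad|q(t)-q_{j(t)}|\le c\epsilon r^2.$$

*Proof.* Add the $t_j$ to the time grids. By Lemma 2, moving to the grid and rounding $t$ down changes each quantity by $O(1/N)=o(r^2)$. It suffices to treat grid points. The bounds for $e$ and $A^k$ then follow from (A1), (A5) and (a).

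For a deterministic Borel set $\Gamma\subset[0,b]^2$,
$$\iint_\Gamma dA^0(u)\,dA^1(s)=\frac{\sum_{i,j}K_iK_j\,g(Z_i,Z_j)}{(\sum_iK_i)^2},\qquad g(z,z')=\iint_\Gamma\zeta_Q^0(z,du)\,\zeta_Q^1(z',ds).$$
The function $g$ is bounded and has $Q$-mean zero in each argument. Applying (A1) twice gives $(Q\otimes Q)g^2=\beta^2$, where $\beta^2=(\alpha^0_Q\otimes\alpha^1_Q)(\Gamma)$.

By (A5), the symmetrization $f$ of $K_1K_2\,g(Z_1,Z_2)$ meets the conditions of (c), with
$$\|f\|_2\le c\beta h^d,\qquad\sup_o\|f(o,\cdot)\|_2\le ch^{d/2},\qquad\|f\|_\infty\le c.$$
The diagonal terms sum to $O(N)$. Taking $u$ a multiple of $L$ in (c), we obtain
$$\Big|\iint_\Gamma dA^0\,dA^1\Big|\le c(\beta+r+1/L)\,r^2.$$
Apply this to $\Gamma(t)$ and to $\Gamma(t)\setminus\Gamma_{j(t)}$, using (A7). ∎

The next lemma describes the extreme values of the vector
$$V(x,h)=r^{-1}\big(e,(\Delta_iA^0)_{i\le M},(\Delta_iA^1)_{i\le M}\big).$$
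Let $\Sigma_x$ be the diagonal matrix with entries $\kappa/(1-\kappa)$, $(\Delta_i\alpha^0)_i$ and $(\Delta_i\alpha^1)_i$, evaluated at $P_x$. Define the ellipsoid
$$\mathcal E_x=\big\{(2c_K/m(x))^{1/2}\,\Sigma_x^{1/2}y:\ |y|_2\le1\big\}.$$

**Lemma 4.** *Let $f:I\times\mathbb R^{2M+1}\to[0,\infty)$ be continuous, and positively homogeneous of positive degree in its second argument. Almost surely, uniformly in $h\in\mathcal B_n$,*
$$\sup_{x\in I}f\{x,V(x,h)\}\to f^*:=\max_{x\in I}\max_{y\in\mathcal E_x}f(x,y).$$

*Proof.* Write $V=r^{-1}\widehat Pv_Q$. The function $v_Q$ is bounded, $Q$-centred and Lipschitz in $Q$. Fix $u\in\mathbb R^{2M+1}$, and let
$$s_x=\max_{y\in\mathcal E_x}u^\top y=\{2c_Ku^\top\Sigma_xu/m(x)\}^{1/2},\qquad W_i(x,h)=K_i\,u^\top v_Q(Z_i)/m(x).$$
By (A1), (A5), continuity and Lemmas 2 and 3, we have uniformly
$$EW_i=0,\qquad EW_i^2=h^d\{s_x^2/2+o(1)\},\qquad u^\top V=(NL)^{-1/2}\sum_{i\le n}W_i+o(1).$$

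*Step 1: upper bound.* Fix a small $\eta>0$. Put $n_k=\lceil(1+\eta)^k\rceil$, $h_l=(1+\eta)^{-l}$ and $L_l=\log(1/h_l^d)$. Let $I_l$ be an $\eta h_l$-net of $I$ with at most $c_\eta h_l^{-d}$ points.

Consider the pairs $(k,l)$ such that $h_l\le h<h_{l-1}$ for some $h\in\mathcal B_n$ and $n\in(n_{k-1},n_k]$. For these pairs, $h_l\le n_{k-1}^{-\gamma}$ and $n_kh_l^d/L_l\to\infty$ uniformly as $k\to\infty$. For $x'\in I_l$ and large $k$, the maximal form of Bernstein's inequality gives
$$P\Big\{\max_{n\le n_k}\sum_{i\le n}W_i(x',h_l)>(s_{x'}+\eta)(n_kh_l^dL_l)^{1/2}\Big\}\le\exp\Big\{-\frac{(s_{x'}+\eta)^2L_l}{s_{x'}^2+o(1)}\Big\}\le h_l^{d(1+\eta')},$$
for some $\eta'>0$. Summing over $x'$ and $l$ gives $O(n_{k-1}^{-\gamma d\eta'})$, which is summable in $k$.

For $(x,h)\in\mathcal G_n$, take the corresponding $h_l$ and a nearest $x'\in I_l$. By (A6) and continuity, the centred variable $W_i(x,h)-W_i(x',h_l)$ has variance at most $c\eta h^d$ for large $n$. By (a), the sum of these differences is at most $c(\eta NL)^{1/2}$. Also $n_kh_l^dL_l\le(1+2\eta)NL$ for large $n$.

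Use Lemma 2 to leave the grid, and let $\eta\downarrow0$. This yields
$$\limsup_n\ \sup_{x,h}\,(u^\top V-s_x)\le0 .$$
The distance from $V$ to $\mathcal E_x$ is the supremum of $(u^\top V-s_x)^+$ over unit vectors $u$. Since $V$ and $\mathcal E_x$ are bounded, finite nets of unit vectors show that this distance tends to zero uniformly. This proves the upper bound.

*Step 2: large values in one direction.* Let $0<\lambda<s_{x_0}$. Choose $\lambda_0<1$ and a compact rectangular neighbourhood $O$ of $x_0$ in $I$ on which $\lambda/s_x\le\lambda_0$. For each bandwidth $h$ of $\mathcal G_n$, choose at least $c_Oh^{-d}$ points of $O$ with disjoint kernel windows.

Replace the sample size by an independent Poisson variable with mean $n$. The variables $\Xi=(NL)^{-1/2}\sum_iW_i(x,h)$ at the chosen points become independent. For each real $\tau$, uniformly,
$$L^{-1}\log E\exp(L\tau\Xi)=L^{-1}nE\{\exp(\tau rW_1)-1\}=\tau^2s_x^2/4+o(1).$$
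Along any sequence with $x_n\to x\in O$, the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) therefore gives
$$\liminf L^{-1}\log P(\Xi>\lambda)\ge-\lambda^2/s_x^2\ge-\lambda_0^2 .$$
By compactness, $P(\Xi>\lambda)\ge h^{d\lambda_0}$ uniformly for large $n$.

The Poisson variable equals $n$ with probability at least $1/(3\sqrt n)$. For the original sample, the probability that all the chosen variables $\Xi$ are at most $\lambda$ is thus bounded by
$$3\sqrt n\,\exp\{-c_Oh^{-d(1-\lambda_0)}\}\le3\sqrt n\,\exp\{-c_On^{\gamma d(1-\lambda_0)}\}.$$
This is summable over grid bandwidths and over $n$. By Lemma 2,
$$\liminf_n\ \inf_{h\in\mathcal B_n}\ \sup_{x\in O}u^\top V(x,h)\ge\lambda\quad\text{almost surely}.$$

*Step 3: lower bound.* Suppose that $f^*>0$, attained at $(x_0,y_0)$. By homogeneity, $y_0$ lies on the relative boundary of $\mathcal E_{x_0}$. It is therefore the unique maximizer over $\mathcal E_{x_0}$ of some $u^\top y$, with $s_{x_0}>0$.

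Apply Step 2 along a countable sequence with $\lambda\uparrow s_{x_0}$ and $O\downarrow\{x_0\}$. Almost surely, for every sequence $h_n\in\mathcal B_n$, there are $x_n\to x_0$ with $\liminf u^\top V(x_n,h_n)\ge s_{x_0}$. By Step 1, all cluster points of $V(x_n,h_n)$ lie in $\mathcal E_{x_0}$. Hence $V(x_n,h_n)\to y_0$, which proves the lower bound. ∎

### Proofs of the asymptotic results

**Proof of Theorem 1.** By (A3) and Lemma 3,
$$\Lambda_{\widehat P}(t)-\Lambda_Q(t)=A^1(t)+\int_0^tw\,dA^1+O(r^2).$$
By Lemma 1,
$$\int_0^tw\,dA^1=eA^1(t)+q(t)+\frac12\Big[A^1(t)^2-\sum_{s\le t}\{A^1(s)-A^1(s-)\}^2\Big].$$
The jumps of $A^1$ are $O(1/N)$ by Lemma 2, and its variation is bounded. The sum of squared jumps is thus $O(1/N)$. The other terms are $O(r^2)$ by Lemma 3. ∎

**Proof of Theorem 2.** By Lemma 3, the function $\varphi$ in (A4) is bounded by $cr^2$. On each cell $(t_{j-1},t_j]$ it is within $c\epsilon r^2$ of a constant. Therefore
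$$\sup_{t\le b}\Big|\int_0^t\varphi\,dA^1\Big|\le c\epsilon r^2+cMr^2\|A^1\|\le c(\epsilon+Mr)r^2 .$$
As $\epsilon$ is arbitrary, Lemma 1 gives the uniform second-order representation
$$R_{n,h}(t,x)=-U_Q(t)\int_0^tA^0_-\,dA^1+o(r^2).\tag{A8}$$

Write $y=(y_*,y^0,y^1)$ for the blocks of a vector in $\mathbb R^{2M+1}$, and set
$$f(x,y)=\max_{j:t_j\ge a}U_{P_x}(t_j)\Big|\sum_{l<i\le j}y_l^0\,y_i^1\Big|.$$
We have $|U_Q(t)-U_{P_x}(t_{j(t)})|\le\epsilon^2+o(1)$. Hence (A8) and Lemma 3 show that, for large $n$,
$$\Big|r^{-2}\sup_{a\le t\le b}|R_{n,h}(t,x)|-f\{x,V(x,h)\}\Big|\le c\epsilon.\tag{A9}$$

It remains to compute $f^*$. Let $\mathsf T_j$ be the matrix with entries $(\Delta_i\alpha^1\Delta_l\alpha^0)^{1/2}\mathbf 1(l<i\le j)$, evaluated at $P_x$. The maximum of $|v_1^\top\mathsf T_jv_0|$ subject to $|v_0|_2^2+|v_1|_2^2\le1$ is $\|\mathsf T_j\|_{\rm op}/2$. Thus
$$f^*=c_K\max_{x\in I}\ \max_{j:t_j\ge a}U_{P_x}(t_j)\,\|\mathsf T_j\|_{\rm op}/m(x).$$

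The number $\|\mathsf T_j\|_{\rm op}$ is the norm of the integral operator from $L^2(\alpha^0)$ to $L^2(\alpha^1)$ with kernel $\mathbf 1_{\Gamma_j}$. The operator with kernel $\mathbf 1_{\Gamma(t)}$ has norm $\mathcal H(t,x)$. For $j=j(t)$, their difference has Hilbert–Schmidt norm at most $c\epsilon$, by (A7). Hence $|f^*-\mathcal C|\le c\epsilon$.

Combine this with (A9) and Lemma 4, and let $\epsilon\downarrow0$ along a sequence. This proves (4).

Finally, $\mathcal H(t,x)$ is nondecreasing in $t$. It is positive exactly when $(\alpha^0\otimes\alpha^1)\{\Gamma(t)\}>0$, that is, when $\int_0^tH_{P_x}^0\,dH_{P_x}^1>0$. Since $U_{P_x}>0$, the last assertion follows. ∎

**Proof of Corollary 1.** By Theorem 2, $S_{\widehat P}-S_Q=(1-S_Q)e-U_QA^1+O(r^2)$. Let
$$f(x,y)=\max_{j:t_j\ge a}\Big|\{1-S_{P_x}(t_j)\}y_*-U_{P_x}(t_j)\sum_{i\le j}y_i^1\Big|.$$
By Lemma 3, $r^{-1}\sup_{a\le t\le b}|S_{\widehat P}-S_Q|$ is eventually within $c\epsilon$ of $f\{x,V(x,h)\}$. Here $f^*$ is the maximum of $\{2c_K\sigma^2(t_j,x)/m(x)\}^{1/2}$ over $x\in I$ and $t_j\ge a$. Apply Lemma 4 and let $\epsilon\downarrow0$. The last claim follows from the Lipschitz property of $S_Q$. ∎

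**Proof of Proposition 2.** Use Lemma 1 with $(P,Q)=(P_{h,x},P_x)$. By Taylor's theorem and the symmetry of $K$, the quantities $h^{-2}(\kappa_P-\kappa_Q)$ and $h^{-2}(H_P^k-H_Q^k)$ converge uniformly to continuous functions. The Lipschitz property of $S_Q$ gives the uniform bound.

Fix $x$. Integrating (A2) by parts shows that each $h^{-2}A^k$ converges uniformly to a continuous function. Approximate the limit of $h^{-2}A^0$ by step functions. Since $\|A^1\|\to0$ and $A^1$ has bounded variation, we obtain $\|q\|=o(h^2)$. Hence $\|\rho\|=o(h^2)$.

The linear term is
$$P\psi_Q=\frac{\int K(u)\Phi(x-hu)\,du}{\int K(u)m(x-hu)\,du}.$$
The same integration by parts shows that $\Phi$ is twice continuously differentiable. As $\Phi(x)=0$, Taylor's theorem completes the proof. ∎

**Proof of Corollary 2.** Let $Q=P_{h,x}$. Assumptions 4 and 5 give $\|Q-P_x\|_V=O(h^2)$. Since $Q\psi_Q=0$,
$$S_{\widehat P}-S_{P_x}-\widehat P\psi_{P_x}=R_{n,h}+(\widehat P-Q)(\psi_Q-\psi_{P_x})+(S_Q-S_{P_x}-Q\psi_{P_x}).$$
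The last term is $O(h^4)$ by Lemma 1.

By (A2), $d(H^k_{\widehat P}-H^k_Q)=J_Q\,dA^k-w\,dH_Q^k$. Lemma 3 therefore gives $\|\widehat P-Q\|=O(r)$. The functions $1/J_Q-1/J_{P_x}$ and $\alpha^1_Q-\alpha^1_{P_x}$ are $O(h^2)$ in supremum norm and in variation. Integration by parts then bounds the middle term by $O(h^2r)$.

As $h^2=O(r)$, the right side is $O(r^2)$. Finally, $\widehat P\psi_{P_x}$ and $\sum_iK_i/\{Nm(x)\}-1$ are both $O(r)$. Changing the weights thus adds $O(r^2)$. ∎

**Proof of Theorem 3.** Take $(P,Q)=(\widehat P,P_{h,x})$. Variance bounds give $\sum_iK_i=nEK_1+O_P(N^{1/2})$, and show that $e$ and $A^1(t)$ are $O_P(N^{-1/2})$.

Consider the centred version of the process $s\mapsto\sum_iK_i\mathbf 1(T_i\ge s,D_i=0)$. Symmetrize, order the $T_i$, and apply Doob's inequality conditionally on the data. This bounds its expected supremum norm by $4(nEK_1^2)^{1/2}$. Hence $\|w\|=O_P(N^{-1/2})$.

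Next, $\int_0^tw\,dA^1=(\sum_iK_i)^{-2}\sum_{i,j}K_iK_j\,g(Z_i,Z_j)$, where
$$g(Z,z')=\int_0^t\Big\{1-\frac{\mathbf 1(T\ge s,D=0)}{J_Q(s)}\Big\}\zeta^1_Q(z',ds).$$
This function is bounded and $Q$-centred in each argument. The off-diagonal sum has mean zero and variance $O(N^2)$, and the diagonal sum is $O_P(N)$. By (A3),
$$\Lambda_{\widehat P}(t)-\Lambda_Q(t)=A^1(t)+O_P(1/N).$$

Almost surely, there are no tied event times in $[0,b]$ within the kernel window. The jumps of $\Lambda_{\widehat P}$ are thus uniformly $O_P(1/N)$, and
$$U_{\widehat P}(t)/U_Q(t)=(1-e)\exp\{-A^1(t)+O_P(1/N)\}.$$
It follows that $\rho(t)=O_P(1/N)$.

The variables $K_i\psi_Q(Z_i,t)$ are bounded and centred, with variance $h^d\{c_Km(x)\sigma^2(t,x)+o(1)\}$. Lindeberg's theorem gives the normal limit, and Proposition 2 gives the last assertion. ∎

**Proof of Proposition 3.** Suppress $x$. In coding I,
$$\alpha^1(t)=\int_0^t\frac{dF}{(S-\kappa)^2(1-G)}.$$
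Write $1/(1-G)=1+G/(1-G)$. The first part contributes $\{S(t)-\kappa\}F(t)/(1-\kappa)$ to $U(t)^2\alpha^1(t)$. Adding $\kappa F(t)^2/(1-\kappa)$ gives $S(t)F(t)$. The second part gives the integral in $\mathcal V(\kappa)$. Coding II is the same calculation with $\kappa=0$.

The ratio $\{S(t)-k\}/\{S(u)-k\}$ is strictly decreasing in $k\in[0,S(t))$ whenever $S(u)>S(t)$. By continuity of $F$, this holds for $F$-almost every $u<t$. ∎

**Proof of Theorem 4.** Use coding I in (i) and coding II in (ii), and abbreviate $\psi_y=\psi_{P_y}(\cdot,t)$.

*Regularity.* Under the true law, the likelihood ratio of a local alternative has second moment $\{1+O(1/n)\}^n=O(1)$. The alternative is therefore contiguous. By Theorem 3, under the alternative,
$$S_{\widehat P}(t)-S_Q(t)=\{Nm(x)\}^{-1}\sum_iK_i\psi_Q(Z_i,t)+o_P(N^{-1/2}),$$
where $Q=P_{h,x}$ is computed under the true law.

By Proposition 1 and Lemma 1, replacing $P_y$ by $P_{y,s}$ changes $S(t\mid y)$ by $sP_y(g_y\psi_y)+O(s^2)$. Thus $\vartheta_n$ changes by
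$$\tau N^{-1/2}\int K^2(u)\,P_{x-hu}(g_{x-hu}\psi_{x-hu})\,du+O(1/N).\tag{A10}$$
The mean of the linear term above changes by the same amount, up to $o(N^{-1/2})$. Its variance is unchanged to first order. Lindeberg's theorem proves regularity, with $c_n$ the true value of $S_Q(t)-\vartheta_n$.

*Least favourable alternatives.* We construct alternatives with $g_y=\psi_y$. Put
$$\phi_y(u)=-U_{P_y}(t)\,\mathbf 1(u\le t)/J_{P_y}(u),$$
and keep $G$ fixed.

For (i), write $\kappa=\kappa(y)$ and $\beta_y=F(t\mid y)/(1-\kappa)$. Replace $\kappa$ by $\kappa+s\beta_y\kappa(1-\kappa)$. Multiply the hazard measure $d\Lambda_{P_y}$ of $Y$ given $\xi\nu=0$ by $1+s\phi_y$. Keep $(Y,\xi\nu)$ conditionally independent of $C$. The resulting law is in $\mathcal M_1$, and its likelihood ratio is
$$\{1+s\beta_y(D-\kappa)\}\{1+s\phi_y(T)\}^{\delta}\exp\Big\{-s(1-D)\int_0^T\phi_y\,d\Lambda_{P_y}\Big\}=1+s\psi_y+O(s^2).$$

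For (ii), multiply $d\Lambda(u\mid y)$ by $1+s\phi_y(u)$, and call the new survival function $S_s$. Replace $\varpi$ by
$$\varpi_s(u,y)=\varpi(u,y)\exp\Big\{s\int_u^\infty\phi_y(v)\,d\Lambda(v\mid y)\Big\}.$$
This equals $\varpi(u,y)$ for $u\ge t$, and lies in $[0,1]$ for small $|s|$ by hypothesis. The probability that an individual censored at $u$ is known to be cured is
$$\varpi_s(u,y)\,S_s(\infty\mid y)/S_s(u\mid y),$$
which does not depend on $s$. The likelihood ratio of the full observation is therefore
$$\{1+s\phi_y(T)\}^\delta\exp\Big\{-s\int_0^T\phi_y(v)\,d\Lambda(v\mid y)\Big\}=1+s\psi_y+O(s^2).$$

*The bound.* In both cases, Taylor expansion gives the sample log-likelihood ratio as
$$\tau N^{-1/2}\sum_iK_i\psi_{X_i}(Z_i)-\tfrac12\tau^2\mathcal I+o_P(1),\qquad\mathcal I=c_Km(x)\sigma^2(t,x)>0.$$
The normalized sum converges to $\mathcal N(0,\mathcal I)$, so the family is locally asymptotically normal. By (A10), $N^{1/2}$ times the change in $\vartheta_n$ tends to $\tau\dot\vartheta$, where $\dot\vartheta=c_K\sigma^2(t,x)$.

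In such a family, every regular limit law is a convolution with $\mathcal N(0,\dot\vartheta^2/\mathcal I)$ (van der Vaart and Wellner, 1996, Theorem 3.11.2). Since $\dot\vartheta^2/\mathcal I=c_K\sigma^2(t,x)/m(x)$, both parts follow. ∎
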